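# Multivariate Linear Regression with Data-Dependent Mismatches: Minimax Rates and a Vanishing Fraction of Correct Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $n$ observations, $d$ predictors, $m$ responses and noise level $\sigma$ when $k$ (response, predictor)-pairs are mismatched. For small $k/n$, Slawski, Ben-David and Li estimate the coefficient matrix with an excess Frobenius error of order $\sigma\sqrt{(m+\log n)k/n}$. We reduce this term to $\sigma(k/n)\log(en/k)$, which does not depend on $m$. The estimator runs in polynomial time, requires only $n\ge4d$, does not know $k$ or $\sigma$, and allows the mismatches to depend arbitrarily on the data. We show that the minimax rate is $\sigma(\sqrt{dm/n}+k/n)$, even if the responses can only be permuted, and give low-degree evidence that efficient methods must pay the logarithm for general contaminations. Finally, if the signal is strong enough and has large stable rank, a second polynomial-time estimator tolerates a fraction of mismatches tending to one. Its error then depends only on the number of responses that have no partner at all.

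## 1 Introduction

When responses and predictors come from different files, some pairs entering a regression may belong to different units. Most theory for this problem takes the faulty correspondence to be fixed before the data are drawn. Linkage procedures, however, look at the data, so their errors can depend on both the predictors and the noise.

Slawski, Ben-David and Li (2020), henceforth SBL, study the multivariate problem with Gaussian design. For $d<n/4$ and $k/n$ below a small constant, their Theorem 1 shows that a suitably tuned group lasso estimator satisfies
$$\|\widehat B_{\rm GL}-B^*\|_F\lesssim\sigma\sqrt{\frac{m(d\vee\log n)}{n}}+\sigma\sqrt{\frac{(m+\log n)k}{n}}.\tag{1}$$
They ask whether mismatch fractions up to $1-\delta$ can be handled. This paper improves both the rate in (1) and the range of $k$.

*Related Work.* Zhang and Li (2023) recover a fixed permutation of a constant fraction of the rows in polynomial time. At constant signal-to-noise ratio, they need $n\gg d\log^5n$ and stable rank $\gg\log^4n$. Information-theoretic limits for shuffled data are studied by Lufkin, Wu and Xu (2024) and Gong, Wu and Xu (2026).

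For $m=1$ and adversarial responses, Dalalyan and Thompson (2019) attain $\sigma(\sqrt{d/n}+k/n)$ up to logarithms. Diakonikolas, Gao, Kane, Pensia and Xie (2026) compare contamination models in that case. Applied column by column, such results leave an excess error of $\sigma\sqrt m\,k/n$. Outliers independent of the design can form a majority (d'Orsi, Novikov and Steurer, 2021), but mismatches are not of this kind.

For multivariate responses, Gao (2020) attains $\sigma(\sqrt{dm/n}+k/n)$ under Huber contamination when $dm/n$ is small. His estimator maximizes regression depth, for which no efficient algorithm is known. When $n\gg dm$, one can also apply robust mean estimation to gradients (Prasad et al., 2020), an idea we use below.

*Contributions.* Our upper bounds hold uniformly over data-dependent mismatches.

- Theorem 1 replaces the last term of (1) by $\sigma(k/n)\log(en/k)$, in polynomial time, for all $n\ge4d$ and all $m$.
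- Theorem 2 identifies the minimax rate. Its lower bound shows that data-dependent permutations are as harmful as arbitrary outliers, although they leave both files intact.
- Theorem 3 answers the question of SBL for signals of large stable rank, and allows $\delta\to0$. A small constant fraction of the responses may in addition be arbitrary, so outliers can far outnumber the correct pairs.

*Outline.* The model and the estimators are described in §2, and the results are stated in §3. Limitations are discussed in §4. All proofs are in the appendices.

*Notation.* We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\langle\cdot,\cdot\rangle$ for the trace inner product. The rows of $X$ indexed by $T$ form $X_T$. Set
$$\operatorname{srank}(B^*)=\frac{\|B^*\|_F^2}{\|B^*\|_2^2},\qquad \mathsf{SNR}=\frac{\|B^*\|_F^2}{m\sigma^2}.$$
Let $\varphi(t)=t\log(e/t)$ on $(0,1]$, with $\varphi(0)=0$ and $\varphi(t)=1$ for $t>1$. This function is nondecreasing, subadditive and at most $2\sqrt t$. Define
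$$R(k)=\sqrt{(dm+\log n)/n}+\varphi(k/n).$$
The letters $C,c$ denote positive universal constants that may change from line to line.

## 2 Problem statement and proposed approach

### 2.1 Setup

The correctly matched responses are the rows $z_i$ of
$$Z=XB^*+\sigma E,\qquad B^*\in\mathbb R^{d\times m},\quad\sigma>0.$$
We observe $X$ and a matrix $Y\in\mathbb R^{n\times m}$ with rows $y_i$. The matrix $Y$ may depend in any way on $(X,E,B^*,\sigma)$. We measure its defects by
$$k(Y)=|\{i:y_i\ne z_i\}|,\qquad u(Y)=\min_\Pi k(\Pi Y),$$
where $\Pi$ ranges over permutation matrices. Thus $k(Y)$ counts the mismatches, and $u(Y)$ counts those that no re-pairing can repair.

This contains the model of SBL. There, $y_i$ is a noisy version of $B^{*\top}x_{\theta^*(i)}$ for a fixed map $\theta^*$, or has no match if $\theta^*(i)=0$. For each $j\ge1$ in the range of $\theta^*$, pick $i$ with $\theta^*(i)=j$, taking $i=j$ if possible, and use its noise vector as row $j$ of $E$. Draw the other rows of $E$ afresh. Then $k(Y)\le|\{i:\theta^*(i)\ne i\}|$, and $u(Y)$ is at most the number of predictors without a partner.

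*Assumptions.*

- The matrices $X$ and $E$, with rows $x_i$ and $e_i$, are independent and have i.i.d. $N(0,1)$ entries.
- We have $d\le n/4$, and $n$ exceeds a universal constant.

Both estimators below are equivariant under invertible linear maps of the predictors. Their guarantees therefore extend to $x_i\sim N(0,\Sigma)$ with unknown $\Sigma$, after multiplying all coefficient matrices by $\Sigma^{1/2}$.

### 2.2 Approach

The group lasso downweights an observation according to the norm of its residual. For large $m$, a residual of ordinary norm can still be very large in one direction. We therefore choose weights that control all directions at once.

Given $B$ and an integer $l$, let $g_i=x_i(y_i-B^\top x_i)^\top$ and $\mathcal U=\{U\in\mathbb R^{d\times m}:\|XU\|_F^2=n\}$. Define the update
$$\widehat w\in\mathop{\rm argmin}_{\substack{w\in[0,1]^n\\ \sum_i(1-w_i)\le3l}}\ \max_{U\in\mathcal U}\sum_iw_i\langle g_i,U\rangle^2,\qquad B^+=B+(X^\top X)^{-1}\sum_i\widehat w_ig_i.\tag{2}$$
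The weights minimize a largest eigenvalue, so they solve a semidefinite program. This program is taken from robust mean estimation (Cheng, Diakonikolas and Ge, 2019). We select $l$ by the method of Lepski (1991). The universal constants $c_0,C_0$ are fixed in the proofs, and $\bar k=\lfloor c_0n\rfloor$.

**Algorithm 1** (output $\widehat B(Y)$).

1. Compute $B_0\in\operatorname{argmin}_B\sum_i\|y_i-B^\top x_i\|_2$. If $d>c_0n$, return $B_0$. Otherwise let $nm\widehat\sigma^2$ be the sum of the $n-\bar k$ smallest values of $\|y_i-B_0^\top x_i\|_2^2$.
2. For $l=1,\dots,\bar k$, apply (2) $\lceil\log_2n\rceil$ times starting from $B_0$. Call the result $B_l$.
3. Return $B_l$ for the smallest $l\ge1$ such that $\|B_l-B_{l'}\|_F\le C_0\widehat\sigma R(l')$ for all $l<l'\le\bar k$.

When most pairs are wrong, we first re-pair the data. Let $Y^B$ maximize $\langle Y',XB\rangle$ over all row permutations $Y'$ of $Y$. This is a linear assignment problem. Candidates for $B$ come from a variant of the subspace filter of Diakonikolas, Kane, Kongsgaard, Li and Tian (2021). Write $\widehat\Sigma=X^\top X/n$, and regard $d\times m$ matrices as vectors.

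**Algorithm 2** (output $\widetilde B(Y)$).

1. *Candidates.* Put $g_i=\widehat\Sigma^{-1/2}x_iy_i^\top$. For each $r=1,\dots,n$, start from $w\equiv1$ and repeat the following pass.
   - Compute the eigenpairs $(\lambda_j,V_j)$ of $G=\sum_iw_i\,g_i\otimes g_i$, in decreasing order. Let $P$ project onto the span of those $V_j$ with $j\le r$ and $\lambda_j>0$.
   - Add all nonzero matrices $\widehat\Sigma^{-1/2}Pg_i$ to the list of candidates.
   - If $\operatorname{rank}G<r$, move to the next $r$. Otherwise set $t_i=\sum_{j\le r}\langle g_i,V_j\rangle^2/\lambda_j$ and $w_i\leftarrow w_i(1-t_i/\max_{j:w_j>0}t_j)$.
2. *Selection.* Score each candidate $B$ by the $\lceil c_0n/2\rceil$-th smallest of the values $\sqrt n\,\langle y_i^B,B^\top x_i\rangle/\|XB\|_F$. Let $B^{(0)}$ have the largest score.
3. *Re-fitting.* Compute $B^{(1)}=\widehat B(Y^{B^{(0)}})$ and return $\widehat B(Y^{B^{(1)}})$.

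Each weight update sets a positive weight to zero, so there are $O(n^3)$ candidates. Both algorithms thus solve polynomially many convex, eigenvalue and assignment problems of polynomial size. We treat these as solved exactly. Neither algorithm uses $\sigma$, $k(Y)$ or $u(Y)$.

## 3 Main results

**Theorem 1.** *With probability at least $1-C/n$ over $(X,E)$, the following holds simultaneously for all $B^*$, all $\sigma$ and all $Y$ with $k=k(Y)\le c_0n$:*
$$\|\widehat B(Y)-B^*\|_F\le C\sigma\left(\sqrt{\frac{dm+\log n}{n}}+\frac kn\log\frac{en}{k}\right).$$

Up to a constant, this bound is never larger than (1). To compare the two, suppose $d\wedge m\ge\log n$. Then (1) yields the rate $\sigma\sqrt{dm/n}$ of correctly matched data only for $k\lesssim d$. Theorem 1 yields it whenever $k\log(en/k)\lesssim\sqrt{ndm}$. In particular, if $dm\ge n$, a small constant fraction of mismatches does not affect the rate.

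A sharper analysis of the group lasso cannot give this result. That estimator minimizes
$$\frac1{2nm}\|Y-XB-\sqrt n\,\Xi\|_F^2+\lambda\sum_i\|\Xi_{i,:}\|_2$$
over $(B,\Xi)$. The next statement covers every $\lambda$ admitted in Theorem 1 of SBL.

**Proposition 1.** *Let $\lambda\ge\sigma/\sqrt{nm}$, and let $k$ be even with $C\le k\le n$. There are $B^*$ and a fixed permutation of $k$ rows such that $\|\widehat B_{\rm GL}-B^*\|_F\ge\sigma\sqrt m\,k/(10n)$ with probability at least $1/3$.*

### Optimality

**Theorem 2.** *Let $0\le k\le c_0n$ and $r_*=\sigma(\sqrt{dm/n}+k/n)$.*

*(a) For every estimator, there are $B^*$ and a randomized, data-dependent permutation $\Pi$ moving at most $k$ rows such that, for $Y=\Pi Z$, the Frobenius error is at least $cr_*$ with probability at least $1/3$.*

*(b) There is an estimator whose error is at most $Cr_*$ with probability at least $0.9$, for every $B^*$ and every $Y$ with $k(Y)\le k$.*

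Part (b) combines Theorem 1 with the argument of Gao (2020). For part (a), the usual two-point construction (Chen, Gao and Ren, 2018) does not suffice, because it inserts new data values.

Theorem 1 is therefore optimal up to the factor $\log(en/k)$ and the term $\log n$ that comes from its confidence level. The next result suggests that this factor is a computational cost. It adapts the moment matching method of Diakonikolas, Kane and Stewart (2017).

**Proposition 2.** *For each $a\ge1$ there are $c_a,\varepsilon_a>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_a]$, and let $q=d\wedge m\to\infty$ with $n\le q^a$. There are a random $B^*$ with $\|B^*\|_F=c_a\sigma\varphi(\varepsilon)$ and a random $Y$ with $\mathbf P(k(Y)\le\varepsilon n)\to1$ such that*
$$|\mathbf Ef(X,Y)-\mathbf Ef(X,\sigma E)|\le o(1)\sqrt{\operatorname{Var}f(X,\sigma E)}$$
*uniformly over polynomials $f$ of degree at most $\sqrt q$.*

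An estimator with error below $c_a\sigma\varphi(\varepsilon)/2$ would distinguish these data from clean data with $B^*=0$. Proposition 2 says that low-degree polynomials do not separate the two.

### A Majority of Mismatches

**Theorem 3.** *There is a universal constant $K$ such that the following holds. Let $B^*\neq0$ and $\delta\in(0,1]$ satisfy*
$$\frac{d}{\delta^2n}\left(1+\frac1{\mathsf{SNR}}\right)+\left(\frac1{\operatorname{srank}(B^*)}+\frac1{m\,\mathsf{SNR}}\right)\left(\log n+\frac{\log^2(e/\delta)}{\delta}\right)\le\frac1K.\tag{3}$$
*With probability at least $1-C/n$, simultaneously for all $Y$ with $k(Y)\le(1-\delta)n$ and $u=u(Y)\le c_0n/16$,*
$$\|\widetilde B(Y)-B^*\|_F\le C\sigma\left(\sqrt{\frac{dm}n}+\frac un\log\frac{en}u\right).$$

The bound involves neither $k(Y)$ nor $\delta$. We note three consequences.

i) For fixed $\delta$, condition (3) amounts to
$$n\gtrsim d,\qquad \operatorname{srank}(B^*)\gtrsim\log n,\qquad \mathsf{SNR}\gtrsim \frac dn+\frac{\log n}m.$$
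In particular, the signal-to-noise ratio may tend to zero.

ii) For permutations we have $u=0$. The rate is then that of $n$ correctly matched pairs, even if an adversary chooses the permutation.

iii) If $\operatorname{srank}(B^*)\asymp d\asymp n^{1/3}$ and $\mathsf{SNR}\ge1$, then $Cn^{2/3}\log^2n$ correct pairs suffice. This remains true when $\lfloor c_0n/16\rfloor$ other rows follow a different linear model exactly.

## 4 Conclusion

The statistical price of data-dependent mismatches is of order $\sigma k/n$ for any number of responses, and it can be attained in polynomial time up to a logarithm. Under (3), only responses without a partner carry a price.

Several limitations remain. The constants are not optimized, and the algorithms are more expensive than the group lasso and have not been tested numerically. Theorem 2(a) makes no claim about correspondences fixed in advance. Proposition 2 concerns a restricted class of algorithms and uses contaminations that are not permutations. We also do not claim that the dependence on $\delta$ in (3) is optimal.

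## References

- Adamczak, Litvak, Pajor, Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349; arXiv:1012.0294.
- Bai, Hsing (2005). The broken sample problem. *Probab. Theory Related Fields* 131.
- Chen, Gao, Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.
- Cheng, Diakonikolas, Ge (2019). High-dimensional robust mean estimation in nearly-linear time. *SODA*.
- Dalalyan, Thompson (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS*.
- Diakonikolas, Gao, Kane, Pensia, Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Diakonikolas, Kane, Kongsgaard, Li, Tian (2021). List-decodable mean estimation in nearly-PCA time. *NeurIPS*.
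- Diakonikolas, Kane, Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- d'Orsi, Novikov, Steurer (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.
- Gao (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- Gong, Wu, Xu (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
- Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Lufkin, Wu, Xu (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
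- Prasad, Suggala, Balakrishnan, Ravikumar (2020). Robust estimation via robust gradient estimation. *JRSS B* 82.
- Slawski, Ben-David, Li (2020). Two-stage approach to multivariate linear regression with sparsely mismatched data. *JMLR* 21; arXiv:1907.07148.
- Tropp (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, Li (2023). Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326.

## Appendix A. Proof of Theorem 1

We work on the event $\mathcal E$ of Lemma E.1, with its constant $c_1$. Let $S=\{i:y_i\ne z_i\}$. In parts (I)–(III), the constants $C$ do not depend on $c_0$.

**(I) The initial estimator.** Put $\Delta=B^*-B_0$ and $a_i=\|\Delta^\top x_i\|_2$. Optimality of $B_0$ and the triangle inequality give
$$\sum_ia_i-2\sum_{i\in S}a_i\le2\sigma\sum_i\|e_i\|_2\le4\sigma n\sqrt m.$$
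Let $T$ index the $\lfloor c_1n\rfloor$ largest $a_i$. By Lemma E.1(c), $\sum_{i\notin T}a_i^2\ge n\|\Delta\|_F^2/16$. Hence $a_i\ge\|\Delta\|_F/4$ for all $i\in T$. Also $\sum_{i\in S}a_i\le2\sqrt{kn}\|\Delta\|_F$. For small $c_0$, the left side above is therefore at least $c_1n\|\Delta\|_F/8$, so
$$\|B_0-B^*\|_F\le C\sigma\sqrt m.\tag{4}$$
This proves the theorem when $d>c_0n$. Assume from now on that $d\le c_0n$.

The quantity $nm\widehat\sigma^2$ is at most the residual sum of squares over $S^c$, which is at most $C\sigma^2nm$ by (4). It is also at least the residual sum of squares over some $n-2\bar k$ correct rows. With $2c_0\le c_1$, Lemma E.1(c) yields
$$\sigma/2\le\widehat\sigma\le C\sigma.\tag{5}$$

**(II) The noise terms.** The following is a stability property in the sense of Diakonikolas, Kane and Pensia (2020).

**Lemma A.1.** *Fix $1\le l\le n/6$, and let $R=R(l)$ and $\Gamma=Cn^2R^2/l$. On $\mathcal E$, outside an event of probability $Cn^{-2}$, there is a set $J$ with $|J|\le l$ such that the matrices $\xi_i=x_ie_i^\top\mathbb I(i\notin J)$ satisfy*
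$$\Big|\sum_i\langle\xi_i,U\rangle^2-n\Big|\le\Gamma,\qquad\sum_{i\in T}\langle\xi_i,U\rangle^2\le\Gamma,\qquad\Big\|\sum_i\xi_i\Big\|_F\le CnR$$
*for all $U\in\mathcal U$ and all $|T|\le6l$.*

*Proof.* Put $\varepsilon=l/n$, $\tau=\log(e/\varepsilon)$ and $p=\lceil100\,dm\tau^2+C\log^2n\rceil$. Let $J=\{i:\|x_i\|_2\|e_i\|_2>\sqrt p\}$. We have
$$\mathbf E\exp\frac{\|x_i\|_2\|e_i\|_2}{2\sqrt{dm}}\le\mathbf Ee^{\|x_i\|_2^2/(4d)}\,\mathbf Ee^{\|e_i\|_2^2/(4m)}\le2.$$
Thus $\mathbf P(i\in J)\le e^{-4\tau}$, and $\mathbf P(|J|\ge l)\le e^{l\tau}e^{-4l\tau}\le n^{-3}$.

Suppose $\|U\|_F=1$, with singular values $s_j$. The variable $\langle x_ie_i^\top,U\rangle$ has variance one and moment generating function $\prod_j(1-t^2s_j^2)^{-1/2}\le(1-t^2)^{-1/2}$ for $|t|<1$. By Cauchy–Schwarz, truncation lowers its second moment by at most $Ce^{-2\tau}\le C\varepsilon$. Lemma E.2 applies to the $\xi_i$, padded with zeros to dimension $p$.

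For $U\in\mathcal U$, Lemma E.1 gives $1/2\le\|U\|_F\le4$ and $|\|U\|_F^2-1|\le C\sqrt{p/n}$. The first two quantities in the lemma are therefore at most $C(\sqrt{np}+p+l\tau^2)$.

If $\varepsilon\le n^{-1/4}$, then $\log n\le4\tau$. Otherwise $\log(n)/\sqrt n\le C\varepsilon$. In both cases $\sqrt{p/n}\le C(\tau\sqrt{dm/n}+\varepsilon)$. Since $\varepsilon\tau^2\le4$,
$$\frac l{n^2}(\sqrt{np}+p+l\tau^2)=\varepsilon\sqrt{\frac pn}+\varepsilon\frac pn+\varepsilon^2\tau^2\le CR^2.$$
This proves the first two claims.

For the third, let $E'$ be $E$ with the signs of the rows in $J$ reversed. Then $(X,E')$ has the law of $(X,E)$, and $\sum_i\xi_i=(X^\top E+X^\top E')/2$. Apply (14) to each term, conditionally on $X$, with $t=2\sqrt{\log n}$. ∎

By a union bound, Lemma A.1 holds for all $l\le\bar k$ with probability at least $1-C/n$. This event depends only on $(X,E)$, and the rest of the proof is deterministic.

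**(III) Contraction.** Let $k\vee1\le l\le\bar k$. Consider (2) at any $B$, and put $\Delta=B^*-B$. By Lemma E.1(b),
$$\kappa^2:=\frac1n\max_{|T|\le6l}\|X_T\|_2^2\le C\Big(\frac dn+\varphi(l/n)\Big).$$
In particular, $\kappa^2\le C\varphi(c_0)$ and $\kappa\sqrt{l/n}\le CR$.

Let $D$ index the $l$ largest values of $\|\Delta^\top x_i\|_2$, and let $O=S\cup J\cup D$. Then $|O|\le3l$. For $i\notin O$,
$$g_i=\sigma\xi_i+x_ix_i^\top\Delta,\qquad\|\Delta^\top x_i\|_2^2\le\kappa^2n\|\Delta\|_F^2/l.$$
Consequently, for $U\in\mathcal U$,
$$\sum_{i\notin O}\langle x_ix_i^\top\Delta,U\rangle^2\le b^2:=\kappa^2n^2\|\Delta\|_F^2/l.$$
The indicator of $O^c$ is feasible in (2). Hence, for every $U\in\mathcal U$,
$$\sum_i\widehat w_i\langle g_i,U\rangle^2\le(\sigma\sqrt{n+\Gamma}+b)^2.$$

Let $v_i=\widehat w_i\mathbb I(i\notin O)$. The vector $1-v$ is a convex combination of indicators of sets of size at most $6l$. Lemma A.1 and Cauchy–Schwarz therefore give
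$$\sum_iv_i\langle g_i,U\rangle^2\ge\sigma^2(n-2\Gamma)-2\sigma b\sqrt{n+\Gamma}.$$
Subtracting the last two displays cancels the term $\sigma^2n$:
$$\sum_{i\in O}\widehat w_i\langle g_i,U\rangle^2\le5\sigma^2\Gamma+4\sigma b\sqrt n+3b^2.$$
Every matrix $A$ satisfies $\|A\|_F\le2\max_{U\in\mathcal U}\langle A,U\rangle$. Another use of Cauchy–Schwarz yields
$$\Big\|\sum_{i\in O}\widehat w_ig_i\Big\|_F^2\le Cn^2\big(\sigma^2R^2+\sigma R\|\Delta\|_F+\kappa^2\|\Delta\|_F^2\big).$$

For the other rows,
$$\sum_iv_ig_i-X^\top X\Delta=\sigma\sum_i\xi_i-\sum_i(1-v_i)(\sigma\xi_i+x_ix_i^\top\Delta).$$
The right side has norm at most $C\sigma nR+C\sigma\sqrt{l\Gamma}+\kappa^2n\|\Delta\|_F$. Since $\|(X^\top X)^{-1}\|_2\le16/n$, for small $c_0$ we obtain
$$\|B^+-B^*\|_F\le C\big(\sigma R+\sqrt{\sigma R\|\Delta\|_F}+\kappa\|\Delta\|_F\big)\le\tfrac12\|\Delta\|_F+C\sigma R.$$
Together with (4) and $\sqrt m/n\le R$, this gives a universal $C_1$ such that
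$$\|B_l-B^*\|_F\le C_1\sigma R(l)\qquad\text{for }k\vee1\le l\le\bar k.$$

**(IV) Selection of $l$.** Take $C_0=4C_1$ and $l_*=k\vee1$. By (5), $l_*$ passes the test in step 3. The selected index is thus at most $l_*$, and
$$\|\widehat B-B^*\|_F\le C_0\widehat\sigma R(l_*)+C_1\sigma R(l_*)\le C\sigma R(k).$$
The last step uses (5) and $R(1)\le CR(0)$. ∎

## Appendix B. Proof of Theorem 2

For part (a), it suffices to treat the two terms of $r_*$ separately.

**(I) The term $\sqrt{dm/n}$.** Take $Y=Z$, and give $B^*$ i.i.d. $N(0,\sigma^2)$ entries. When $\|X\|_2\le2\sqrt n$, the posterior is Gaussian with covariance at least $\sigma^2I/(5n)$. By Anderson's inequality, any ball of radius $c\sigma\sqrt{dm/n}$ has posterior mass at most $\mathbf P(\chi^2_{dm}\le5c^2dm)$. This is at most $1/2$ for small $c$.

**(II) The term $k/n$.** We use a second moment computation that goes back to Bai and Hsing (2005).

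**Lemma B.1.** *Let a law $Q$ have density $L$ with respect to the product $Q_0$ of its two marginals, and suppose $\chi=\int L^2dQ_0-1<1$. Draw $N$ independent pairs from $Q$ and permute their second components uniformly at random. The resulting law is within total variation distance $\frac12\sqrt{\chi/(1-\chi)}$ of $Q_0^{\otimes N}$.*

*Proof.* The likelihood ratio is $\mathbf E_\pi\prod_iL(x_i,y_{\pi(i)})$, with $\pi$ uniform. Let $\mathsf L$ be the integral operator with kernel $L$. The second moment of the likelihood ratio is
$$\mathbf E_\pi\prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}\big((\mathsf L\mathsf L^*)^{|\gamma|}\big).$$
One singular value of $\mathsf L$ equals one, and the squares of the others sum to $\chi$. Each trace is thus at most $1+\chi^{|\gamma|}$. By the cycle index formula, the second moment is at most the coefficient of $z^N$ in
$$\exp\sum_{j\ge1}\frac{(1+\chi^j)z^j}j=\frac1{(1-z)(1-\chi z)}.$$
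This coefficient is at most $1/(1-\chi)$, and Cauchy–Schwarz finishes the proof. ∎

Let $k\ge1$, $\eta=k/(20n)$ and $\rho=\eta/200$. Let $B_\pm$ have $(1,1)$ entry $\pm\rho\sigma$ and all other entries zero. The two laws of $(x_i,z_i)$ have the same marginals, whose product we call $P_0$. In this part, all densities and $L^2$ norms refer to $P_0$.

A Gaussian integral shows that the two densities satisfy $\|p_\pm-1\|=\rho$. Their total variation distance $t$ is therefore at most $\rho$. Define the probability densities
$$p_\circ=\frac{p_+\wedge p_-}{1-t},\qquad q_\pm=\frac{p_\pm-(1-\eta)p_\circ}{\eta}.$$
The $q_\pm$ are nonnegative because $t\le\eta$. Since $\|p_\circ-1\|\le\sqrt2\rho/(1-t)\le2\rho$, we have $\|q_\pm-1\|\le3\rho/\eta$.

The marginals of $q_+$ and $q_-$ coincide. The marginal densities of $p_\circ$ are at most $1/(1-t)$, so those of $q_\pm$ are at least $1-t/\eta$. Hence Lemma B.1 applies to $q_+$ and $q_-$ with the same $Q_0$, and with
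$$\chi\le\frac{1+(3/200)^2}{(1-1/200)^2}-1\le0.011.$$

We now construct $\Pi$. Under $B_\pm$, mark the rows independently, row $i$ with probability $\eta q_\pm(x_i,z_i)/p_\pm(x_i,z_i)\le1$. If at most $k$ rows are marked, permute their responses uniformly at random. Otherwise leave the data unchanged.

The marked set has the same law under both hypotheses. By Markov's inequality, its size exceeds $k$ with probability at most $0.05$. Given this set, the rows are independent before permuting, with density $p_\circ$ if unmarked and $q_\pm$ if marked. The two laws of $(X,Y)$ are therefore within total variation distance
$$0.05+\sqrt{0.011/0.989}<1/3.$$
Since $\|B_+-B_-\|_F=2\rho\sigma$, every estimator has error at least $\rho\sigma$ with probability at least $1/3$ under one of the hypotheses.

**(III) The upper bound.** If $dm\ge cn$, Theorem 1 suffices. Otherwise, following Gao (2020), let $\check B$ maximize
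$$\mathcal D(B)=\inf_U\frac1n\big|\{i:\langle U^\top x_i,y_i-B^\top x_i\rangle\ge0\}\big|.$$
These events are defined by one quadratic inequality in $2dm$ parameters, so their VC dimension is $O(dm)$ (Goldberg and Jerrum, 1995). Apply the VC inequality (Vershynin, 2018, §8.3) to the clean data, and then change $k$ rows. With probability at least $0.9$, all frequencies above are within $\alpha=C\sqrt{dm/n}+k/n$ of their probabilities under the clean model.

It follows that $\mathcal D(\check B)\ge\mathcal D(B^*)\ge1/2-\alpha$. If $U=\check B-B^*$ is nonzero, inserting it gives
$$\mathbf E_x\Phi(-\|U^\top x\|_2/\sigma)\ge1/2-2\alpha,$$
where $\Phi$ is the standard normal distribution function. The Paley–Zygmund inequality gives $\mathbf P_x(\|U^\top x\|_2\ge\|U\|_F/2)\ge3/16$. Therefore
$$\tfrac12-\Phi\big(-\|U\|_F/(2\sigma)\big)\le32\alpha/3.$$
For small $c$ and $c_0$, the right side is at most $1/4$. Hence $\|U\|_F\le C\sigma\alpha$. ∎

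## Appendix C. Proof of Theorem 3

Put
$$\beta=\|B^*\|_F,\qquad\omega^2=\beta^2+m\sigma^2,\qquad\zeta^2=\|B^*\|_2^2+\sigma^2,\qquad h=\lceil\delta n\rceil.$$
Condition (3) reads
$$\frac{d\omega^2}{\delta^2n}+\zeta^2\Big(\log n+\frac{\log^2(e/\delta)}\delta\Big)\le\frac{\beta^2}K.\tag{6}$$
Below, $C$ does not depend on $K$, and $K$ is sufficiently large. Since $d\ge\operatorname{srank}(B^*)$, (6) implies $K\log n\le d\le h/K$. On $\mathcal E$ we thus have $\|\widehat\Sigma^{\pm1}-I\|_2\le C/\sqrt K$. Also $\max_i\|x_i\|_2^2\le4d$ with probability at least $1-1/n$.

Let $\mathcal A_s$ be the set of $n\times n$ matrices with entries in $\{0,\pm1\}$ that have at most $s$ nonzero entries, no two in the same row or column. Write
$$F(A)=X^\top AZ-\operatorname{tr}(A)B^*.$$

**Lemma C.1.** *With probability at least $1-C/n$, the following hold.*

*For all $1\le s\le n$ and $A\in\mathcal A_s$,*
$$\|F(A)\|_F^2\le M(s)^2:=Cs\big(d\omega^2+\beta^2n\varphi(s/n)/K\big).\tag{7}$$
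*For all diagonal $A\in\mathcal A_h$,*
$$\|F(A)\|_F\le Ch\beta\sqrt{\delta/K}.\tag{8}$$
*For all $i\ne j$,*
$$\tfrac12\beta^2\le\langle z_i,B^{*\top}(x_i-x_j)\rangle\le\tfrac32\beta^2.\tag{9}$$

*Proof.* Fix $A\in\mathcal A_s$ and let $f(X)=\|X^\top AXB^*-\operatorname{tr}(A)B^*\|_F$. Rotation invariance, applied to each column of $B^*$, gives
$$\mathbf Ef^2=\big(d\|A\|_F^2+\operatorname{tr}(A^2)\big)\beta^2\le2ds\beta^2.$$
Let $L_s^2=C(d+n\varphi(s/n))$. On the set of $X$ satisfying Lemma E.1(b), both $\|AX\|_2$ and $\|A^\top X\|_2$ are at most $L_s$. Hence $f$ is $2L_s\|B^*\|_2$-Lipschitz on that set. Extend it to all $X$ with the same Lipschitz constant. By Markov's inequality, the extension has median at most $2\sqrt{2ds}\,\beta$.

Apply Gaussian concentration to the extension. Apply (14) to $X^\top AE$, using $\|A^\top X\|_F^2\le4sd$. On the design events above, except with probability $2e^{-t^2/2}$,
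$$\|F(A)\|_F\le C(\omega\sqrt{sd}+\zeta L_st).$$

Since $|\mathcal A_s|\le(3n^2)^s$, the choice $t^2=12s\log n$, a union bound and (6) give (7).

There are at most $e^{2n\varphi(h/n)}$ diagonal matrices in $\mathcal A_h$. For these, take $t^2=8n\varphi(h/n)$. Since $d\le h$, the bound becomes $C(\omega\sqrt{hd}+\zeta h\log(e/\delta))$, and (6) gives (8).

The variable in (9) is a Gaussian quadratic form with mean $\beta^2$. Its matrix has Frobenius norm at most $\sqrt2\zeta\beta$ and spectral norm at most $\sqrt2\zeta^2$. By the Hanson–Wright inequality, (9) fails for a given pair with probability at most $2e^{-c\beta^2/\zeta^2}\le2n^{-cK}$. ∎

The rest of the proof is deterministic and applies to every $Y$ admitted by the theorem.

**(I) Some candidate is close to $B^*$.** Take $h$ correct rows, and put $\mu=\widehat\Sigma^{-1/2}B^*$. By (8), every signed sum of the corresponding $g_i-\mu$ has norm at most $Ch\beta\sqrt{\delta/K}$. Lemma E.3 provides a subset $H$ of these rows with $|H|\ge h/2$ and
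$$\sum_{i\in H}(g_i-\mu)\otimes(g_i-\mu)\preceq|H|\nu^2I,\qquad\nu^2=C\beta^2\delta/K.\tag{10}$$

Consider $r=\lceil4n/|H|\rceil\le\min(n,9/\delta)$. In a given pass, let $w(H)=\sum_{i\in H}w_i$, and let $\bar g$ be the weighted mean of the $g_i$ over $H$. By (10),
$$\sum_{i\in H}w_i\,g_i\otimes g_i=w(H)\,\bar g\otimes\bar g+W,\qquad0\preceq W\preceq|H|\nu^2I.$$
Thus $w(H)\,\bar g\otimes\bar g\preceq G$, which implies $w(H)\sum_{j\le r}\langle\bar g,V_j\rangle^2/\lambda_j\le1$. As long as $\lambda_r>r|H|\nu^2$, we obtain
$$\sum_{i\in H}w_it_i\le1+\frac{r|H|\nu^2}{\lambda_r}\le2,\qquad\sum_iw_it_i=r.$$
In such a pass, at most a fraction $2/r$ of the removed weight comes from $H$.

Now take the first pass with $\lambda_r\le r|H|\nu^2$, where $\lambda_r=0$ if $\operatorname{rank}G<r$. By then $H$ has lost weight at most $2n/r\le|H|/2$. Jensen's inequality and (10) give $\|\bar g-\mu\|_F^2\le2\nu^2$. Moreover,
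$$\|(I-P)\bar g\|_F^2\le\lambda_r/w(H)\le2r\nu^2.$$
By (10) again, some $i\in H$ has $\|P(g_i-\mu)\|_F^2\le r\nu^2$. These three bounds give $\|Pg_i-\mu\|_F\le4\sqrt r\,\nu$. The candidate $B^\sharp=\widehat\Sigma^{-1/2}Pg_i$ therefore satisfies
$$\|B^\sharp-B^*\|_F\le8\sqrt r\,\nu+\|\widehat\Sigma^{-1}-I\|_2\,\beta\le C\beta/\sqrt K.$$

**(II) Re-pairing.** We claim that, for every $B$, we have $k(Y^B)\le u+s$ for some $s\le n$ satisfying
$$s\le6u\qquad\text{or}\qquad s\le C\,\frac{\|B-B^*\|_F^2}{\beta^2}\Big(\frac{d\omega^2}{\beta^2}+n\varphi(s/n)\Big).\tag{11}$$

Reorder the rows of $Y$ so that $y_i=z_i$ outside a set $N$ of size $u$. Let the optimal assignment pair $y_i$ with $x_{\pi(i)}$, and let $s=|\{i\notin N:\pi(i)\ne i\}|$. Then $k(Y^B)\le u+s$.

Let $\pi'$ agree with $\pi$ on $N$, map $\pi(N)\setminus N$ bijectively onto $N\setminus\pi(N)$, and fix all other indices. It moves at most $u$ indices outside $N$. Define $D_\pi=\sum_{i\notin N}(x_i-x_{\pi(i)})z_i^\top$, and define $D_{\pi'}$ likewise.

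The rows in $N$ contribute equally to both assignments, so optimality gives $\langle D_\pi,B\rangle\le\langle D_{\pi'},B\rangle$. With (9), this implies
$$\tfrac12s\beta^2-\tfrac32u\beta^2\le(\|D_\pi\|_F+\|D_{\pi'}\|_F)\|B-B^*\|_F.$$
If $s>6u$, the left side is at least $s\beta^2/4$. In that case (7) bounds both $\|D_\pi\|_F$ and $\|D_{\pi'}\|_F$ by $s\beta+2M(s)$. Squaring and using $s\le n\varphi(s/n)$ proves (11).

Since $d\omega^2/\beta^2\le n$ and $\varphi\le1$, we have in particular
$$k(Y^B)\le7u+Cn\|B-B^*\|_F^2/\beta^2.\tag{12}$$

**(III) Selection.** For a candidate $B$, let $V=\sqrt nB/\|XB\|_F$, so that $0.9\le\|V\|_F\le1.1$. The values defining its score are $\langle x_i(y_i^B)^\top,V\rangle$. For any permutation $\pi$, choosing the signs of $A\in\mathcal A_n$ in (7) gives
$$\sum_i\big|\langle x_iz_{\pi(i)}^\top,V\rangle-\mathbb I(\pi(i)=i)\langle B^*,V\rangle\big|\le1.1\,M(n)\le\frac{Cn\beta}{\sqrt K}.\tag{13}$$
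Hence at most $Cn/\sqrt K$ summands exceed $\beta/4$.

For $B^\sharp$, we have $\langle B^*,V\rangle\ge3\beta/4$. By (12), and by (13) with $\pi$ the identity, at most $7u+Cn/\sqrt K<c_0n/2$ of its values lie below $\beta/2$. Its score is thus at least $\beta/2$, and so is the score of $B^{(0)}$.

Consequently, at most $c_0n/2$ values of $B^{(0)}$ lie below $\beta/2$. Apart from $u$ exceptions, row $i$ of $Y^{B^{(0)}}$ equals $z_{\pi(i)}$ for some permutation $\pi$. By (13), at most $Cn/\sqrt K$ of these rows have both $\pi(i)\ne i$ and a value of at least $\beta/2$. Therefore
$$k(Y^{B^{(0)}})\le c_0n/2+u+Cn/\sqrt K\le c_0n.$$

**(IV) Re-fitting.** Theorem 1 is uniform in $Y$, so it applies to the re-paired data. With (6), it gives
$$\|B^{(1)}-B^*\|_F^2\le C\sigma^2(1+dm/n)\le C\beta^2/K.$$
By (12), $k_1:=k(Y^{B^{(1)}})\le c_0n$. Since $\log n\le dm$, Theorem 1 now yields
$$\|\widetilde B-B^*\|_F\le C\sigma\big(\sqrt{dm/n}+\varphi(k_1/n)\big).$$
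If $dm\ge n$, the proof is complete.

If $dm<n$, then $\|B^{(1)}-B^*\|_F^2/\beta^2\le C/(K\log n)$. We also have $\omega^2/\beta^2\le2m$ and $n\varphi(s/n)\le2s\log n$. The second alternative in (11) thus implies $s\le C(dm+s)/K$, and hence $s\le dm$. It follows that $k_1\le7u+dm$, so
$$\varphi(k_1/n)\le7\varphi(u/n)+2\sqrt{dm/n}.\qquad∎$$

## Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Let $\psi$ be the projection onto the Euclidean ball of radius $t=m\sqrt n\lambda\ge\sigma\sqrt m$. Minimizing over $\Xi$ first gives the optimality condition
$$\sum_ix_i\,\psi(y_i-\widehat B_{\rm GL}^\top x_i)^\top=0.$$
Swap $k/2$ disjoint pairs of rows. Let $B^*$ have $(1,1)$ entry $b$ and all other entries zero. We examine the $(1,1)$ entry of the sum as a function of $\Delta=B^*-\widehat B_{\rm GL}$.

As $b\to\infty$, the contribution of a swapped pair $\{i,j\}$ converges almost surely to $-t|x_{i1}-x_{j1}|$, uniformly over $\|\Delta\|_F\le t$. Note that $\mathbf E|x_{i1}-x_{j1}|=2/\sqrt\pi>1$. By Chebyshev's inequality, for $k\ge C$ and large $b$, the swapped rows contribute at most $-0.4tk$ for all such $\Delta$, with probability at least $0.95$.

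Since $\psi$ is 1-Lipschitz, on $\mathcal E$ the other rows contribute at most
$$\sum_{i\text{ not swapped}}x_{i1}\psi(\sigma e_i)_1+4n\|\Delta\|_F.$$
The first term is symmetric, so it is nonpositive with probability at least $1/2$. Thus, with probability at least $1/3$, the optimality condition forces $\|\Delta\|_F\ge tk/(10n)$. ∎

**Proposition 2.** Take $\sigma=1$, $D=\lceil4a\rceil$, $\rho=c_a\varphi(\varepsilon)$ and $T^2=\frac14\log(1/\varepsilon)\ge1$. Here $C$ may depend on $a$. Let $h_j$ be the orthonormal Hermite polynomials, and let $g,g'$ be independent $N(0,1)$ variables.

Choose polynomials $b_0,\dots,b_D$ on $[-1,1]$, extended by zero, with $\int b_j(s)s^l\,ds=\mathbb I(j=l)$ for $0\le j,l\le D$. Set
$$f_j(s)=\sum_{l=0}^D\mathbf E[g^lh_j(g)]\,T^{-l-1}b_l(s/T).$$
Then $\int f_jh_l=\mathbb I(j=l)$ for $j,l\le D$, and $\|f_j\|_\infty,\|f_j\|_1\le C$. For $j\ge1$ the term $l=0$ vanishes, so $\|f_j\|_1\le C/T$.

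Let $p$ be the density of $(g,\rho g+g')$, and let $\gamma_{jl}=\mathbf E[h_j(g)h_l(\rho g+g')]$. Define
$$\widetilde p(s,t)=p(s,t)-\sum_{j=0}^D\sum_{l=1}^D\gamma_{jl}f_j(s)f_l(t).$$
These $\gamma_{jl}$ are polynomials in $\rho$ that vanish at zero, and $\gamma_{0l}$ is even. Hence $\|\widetilde p-p\|_\infty\le C\rho$ and
$$\|\widetilde p-p\|_1\le C(\rho/T^2+\rho^2)\le\varepsilon$$
for small $c_a$. The correction is supported on $[-T,T]^2$, where $p\ge\sqrt\varepsilon/(2\pi)$. For small $\varepsilon_a$, it follows that $0\le\widetilde p\le2p$. Since $\int f_l=0$ for $l\ge1$, the first marginal of $\widetilde p$ is standard normal.

Let $L$ be the ratio of $\widetilde p$ to the standard bivariate normal density. Its Gaussian $L^2$ norm is at most $C$, because $\widetilde p\le2p$. Its Hermite coefficients of order $(j,l)\ne(0,0)$ vanish for $j,l\le D$.

Let $B^*=\rho vw^\top$, where $v$ and $w$ are independent uniform unit vectors. In each row independently, alter only $w^\top z_i$, using a maximal coupling of $p$ and $\widetilde p$ given the first coordinate $v^\top x_i$. Each row changes with probability at most $\varepsilon/2$, so $\mathbf P(k(Y)\le\varepsilon n)\to1$.

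The likelihood ratio of $(X,Y)$ against $(X,E)$ is
$$\sum_{I\subseteq\{1,\dots,n\}}\mathbf E_{v,w}\prod_{i\in I}\big(L(v^\top x_i,w^\top y_i)-1\big).$$
Its terms are mutually orthogonal, and those with $|I|>\sqrt q$ are orthogonal to $f$. The squared norm of a term is $\mathbf E\,\Psi^{|I|}$. Here $\Psi$ is the inner product of $L(v^\top x,w^\top y)-1$ with its counterpart for an independent copy $(v',w')$. The Hermite expansion gives
$$|\Psi|\le C\max\big(|\langle v,v'\rangle|,|\langle w,w'\rangle|\big)^{D+1}.$$
For $s\ge2$, both inner products have $s$-th absolute moment at most $(s/q)^{s/2}$. By Cauchy–Schwarz,
$$\frac{|\mathbf Ef(X,Y)-\mathbf Ef(X,E)|^2}{\operatorname{Var}f(X,E)}\le\sum_{1\le j\le\sqrt q}2(Cn)^j\Big(\frac{j(D+1)}q\Big)^{j(D+1)/2}\le2\sum_{j\ge1}(Cq^{-1/4})^j\to0.\qquad∎$$

## Appendix E. Auxiliary Results

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $Lt$ with probability at most $e^{-t^2/2}$. In particular, for a fixed matrix $A$,
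$$\mathbf P\big(\|AE\|_F>\sqrt m\|A\|_F+t\|A\|_2\big)\le e^{-t^2/2}.\tag{14}$$

**Lemma E.1.** *There are a universal $c_1>0$ and an event $\mathcal E$ of probability at least $1-C/n$ on which:*

*(a) $\|X\|_2\le2\sqrt n$, $\|\widehat\Sigma-I\|_2\le C\sqrt{(d+\log n)/n}$ and $\|E\|_F\le2\sqrt{nm}$;*

*(b) $\|X_T\|_2^2\le C(d+n\varphi(s/n))$ whenever $|T|\le s\le n$;*

*(c) $\sigma_{\min}(X_{T^c})\ge\sqrt n/4$ and $\min_B\|E_{T^c}-X_{T^c}B\|_F\ge\sqrt{nm}/2$ whenever $|T|\le c_1n$.*

*Proof.* The singular values of a standard Gaussian $a\times b$ matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ except with probability $2e^{-t^2/2}$. This gives (a), regarding $E$ as a single column.

There are at most $e^{n\varphi(s/n)}$ sets of size at most $s$, and $n\varphi(s/n)\ge\log n$ for $s\ge1$. Taking $t^2=6n\varphi(s/n)$ gives (b).

The minimum in (c) is distributed as the norm of a standard Gaussian vector of dimension $(n-|T|-d)m$. Take $t=\sqrt n/5$, choose $c_1$ with $\varphi(c_1)\le1/100$, and apply a union bound over $T$. ∎

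**Lemma E.2** (Adamczak et al., 2011, Theorems 1 and 2 and Remark 2). *Let $v_1,\dots,v_n\in\mathbb R^p$ be independent and centered, with $\|v_i\|_2\le\sqrt p$ and $\mathbf Ee^{|\langle v_i,a\rangle|/4}\le2$ for all unit vectors $a$. With probability at least $1-3e^{-c\sqrt p}$, for all unit $a$ and all $|T|\le s\le n$,*
$$\Big|\sum_i\big(\langle v_i,a\rangle^2-\mathbf E\langle v_i,a\rangle^2\big)\Big|\le C(\sqrt{np}+p),\qquad\sum_{i\in T}\langle v_i,a\rangle^2\le C\Big(p+s\log^2\frac{2n}s\Big).$$

**Lemma E.3.** *If every signed sum of the vectors $v_1,\dots,v_h$ has norm at most $M$, then some set $H$ with $|H|\ge h/2$ satisfies $\sum_{i\in H}v_iv_i^\top\preceq(\pi M^2/h)I$.*

*Proof.* By the Pietsch factorization theorem (see Tropp, 2009), the matrix with columns $v_i$ equals $AD$, where $D$ is diagonal, $\operatorname{tr}(D^2)=1$ and $\|A\|_2\le\sqrt{\pi/2}\,M$. Take $H=\{i:D_{ii}^2\le2/h\}$. ∎
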